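# On the Strength of Bipartition-Induced Supervalid Inequalities for Binary Interdiction Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wei and Walteros showed that splitting the leader's strategies in a binary interdiction game into an easy and a difficult part yields a family of supervalid inequalities. We determine how much this family can improve the lower bound of the standard covering formulation when costs are linear and the leader has no side constraints. For every bipartition, the improvement factor is less than $1+\gamma$, where $\gamma$ is the integrality gap of the easy part. This holds at every node of a variable-branching tree and after any number of lift-and-project rounds. When the easy strategies are those that block every structure, the worst-case factors are exactly 3 for spanning trees, 2 for shortest paths, and 2 for vertex covers. With this bipartition, the inequalities can shrink variable-branching trees exponentially in the first two games, but only polynomially in the third. For shortest paths, no polynomial-time verifier can guarantee a fixed fraction of the improvement unless NP = coNP. Finally, unless P = NP, every rule for choosing a bipartition whose easy part is solvable in polynomial time leaves a linear worst-case integrality gap in each of the three games.

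**Keywords:** Network interdiction, Supervalid inequalities, Integrality gap, Branch-and-bound, Matroids.

## 1 Introduction

A binary interdiction game is played by a *leader* and a *follower* on a finite ground set $\Delta$ with positive weights $w$ and positive costs $c$. The leader removes a set $U\subseteq\Delta$ and pays $c(U)$. The follower then picks a lightest surviving member of a family $\Omega\subseteq 2^\Delta$ of *structures*, such as the paths or spanning trees of a network. The leader wants to force the follower's weight up to a target $r$ as cheaply as possible. Equivalently, $U$ must meet every member of $\hat\Omega=\{T\in\Omega \mid w(T)<r\}$, the set of *critical structures*. Writing $x(T)=\sum_{a\in T}x_a$, we obtain the minimal critical structures (MCS) formulation of [17],

$$\min\{c\cdot x \mid x(T)\ge 1\ \ \forall T\in\hat\Omega,\ \ x\in\{0,1\}^\Delta\}. \tag{1}$$

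We refer to [15] for applications and other solution methods.

The linear relaxation of (1) can be very weak. One remedy is to add *supervalid inequalities*, which may discard feasible solutions that are no better than an incumbent. They were introduced for shortest path interdiction by Israeli and Wood [12] and developed for spanning trees in [19]. A recent computational assessment appears in [5].

Wei and Walteros [18] gave a general construction. A property $\mathcal P$ splits the strategies into an easy part, which is optimized directly, and a difficult part. A set $S$ that meets all feasible strategies of the difficult part is a *$\mathcal P$-structure*. The inequalities $x(S)\ge1$ for these sets form the minimal $\mathcal P$-structure (MPS) formulation. The main case in [18] is the *null property*, whose easy strategies are those that block all of $\Omega$. For this property, the authors give an exact verifier and a cheaper partial verifier, and apply them to spanning trees, shortest paths, vertex covers, and greedoids.

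It follows from [18] that the MPS formulation is at least as strong as (1), but the size of the improvement is left open. We measure it by the worst-case ratio of the two bounds, which we call the *gain*. This way of comparing inequalities follows Goemans [10]. The closest quantitative results we know are those of Bodur et al. [2, 3], who show that the split and aggregation closures of well-behaved covering polyhedra improve the bound by a factor of at most 2. Those results concern valid cuts and do not apply to inequalities that remove feasible points. We know of no earlier bound on the gain. Our contributions are as follows.

1. For every bipartition, the gain is less than $1+\gamma$, where $\gamma$ is the integrality gap of the easy part. A refined form of this bound holds at every node of a variable-branching tree and after any number of lift-and-project rounds (Theorem 1).

2. For the null property, the suprema of the gain are exactly 3 for spanning trees, 2 for shortest paths, and 2 for vertex covers. In the first two games, there are planar instances that the MPS formulation solves at the root, while (1) needs exponentially large variable-branching trees to come within any smaller factor of the optimum (Corollary 3). For vertex covers the saving is at most polynomial, and for paths in series-parallel networks the linear bounds do not improve at all (Propositions 1 and 2).

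3. For shortest paths in acyclic networks under the null property, it is NP-hard to distinguish a gain near 1 from a gain near 2. Unless NP = coNP, every polynomial-time partial verifier misses almost all of the gain on some instances (Theorem 3). Unless P = NP, no polynomially solvable bipartition avoids a linear worst-case gap in any of the three games (Theorem 4).

4. For every class of matroids closed under direct sums and under series and parallel extensions, the supremum of the gain of the null property is exactly one plus the supremum of $\gamma$ (Theorem 5).

Section 2 fixes notation and recalls the three games. Section 3 proves the upper bound, and Section 4 constructs matching examples. Section 5 treats efficient verifiers and other bipartitions, Section 6 treats matroids, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation

Let $n=|\Delta|$. Throughout, every subset of $\Delta$ is an admissible strategy, $\emptyset\notin\Omega$, and $\hat\Omega\neq\emptyset$. A minimum over the empty set is $+\infty$, and $t^+=\max\{t,0\}$. Since weights are positive, every critical structure contains a minimal structure that is also critical.

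A *cut* of a family $\mathcal K\subseteq2^\Delta$ is a set that meets every member of $\mathcal K$. We write $\mathcal C(\mathcal K)$ for the family of cuts and ${\uparrow}\mathcal K$ for the family of supersets of members of $\mathcal K$. We use the classical identity $\mathcal C(\mathcal C(\mathcal K))={\uparrow}\mathcal K$; see [6] and [18, Proposition 1]. The feasible strategies form the family $\hat\Pi=\mathcal C(\hat\Omega)$, and $z^\star$ is their minimum cost.

**Definition 1** (Bipartitions [18])**.** A *bipartition property* is a map $\mathcal P:2^\Delta\to\{0,1\}$. For $i\in\{0,1\}$, let $\hat\Pi_i=\{U\in\hat\Pi\mid\mathcal P(U)=i\}$.

- The *easy part* is $\hat\Pi_1$, and $z_1$ is its minimum cost.
- The *$\mathcal P$-structures* are the members of $\hat\Omega_{\mathcal P}=\mathcal C(\hat\Pi_0)$.
- The *null property* $\mathcal P_\emptyset$ equals 1 exactly on $\mathcal C(\Omega)$.

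We also need the cuts of the easy part, $\Theta_{\mathcal P}=\mathcal C(\hat\Pi_1)$. Note that $\Theta_{\mathcal P_\emptyset}={\uparrow}\Omega$. By [18, Theorem 3], $S$ is a $\mathcal P_\emptyset$-structure if and only if $S\cup T$ contains a critical structure for every $T\in\Omega$. Such a set is called a *critical nucleus*.

The linear relaxations of the two formulations are

$$Q=\{x\in[0,1]^\Delta\mid x(T)\ge1\ \ \forall T\in\hat\Omega\},\qquad Q_{\mathcal P}=\{x\in[0,1]^\Delta\mid x(S)\ge1\ \ \forall S\in\hat\Omega_{\mathcal P}\}.$$

We have $Q_{\mathcal P}\subseteq Q$. A *node* $K$ is a face of $[0,1]^\Delta$, obtained by fixing some variables to 0 or 1. The lift-and-project closure [1] of a convex set $R\subseteq[0,1]^\Delta$ is

$$\mathcal L(R)=\bigcap_{a\in\Delta}\mathcal L_a(R),\qquad\text{where }\mathcal L_a(R)=\operatorname{conv}\{x\in R\mid x_a\in\{0,1\}\}.$$

Its $k$-th iterate is $\mathcal L^k$, with $\mathcal L^0(R)=R$.

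**Definition 2** (Bounds/Gain)**.** The MCS and MPS bounds at node $K$ after $k$ rounds are

$$z^k(K)=\min_{x\in\mathcal L^k(Q\cap K)}c\cdot x,\qquad z^k_{\mathcal P}(K)=\min\Big\{z_1,\ \min_{x\in\mathcal L^k(Q_{\mathcal P}\cap K)}c\cdot x\Big\}.$$

For $K=[0,1]^\Delta$ and $k=0$, we write $z$ and $z_{\mathcal P}$. The *gain* is $z_{\mathcal P}/z$.

The minimum with $z_1$ is needed because $Q_{\mathcal P}$ may exclude the easy strategies, so its optimal value alone is not a lower bound on $z^\star$. The MPS algorithm of [18] combines the two values in the same way. We have $0<z\le z_{\mathcal P}\le z^\star$.

A *tree* has root $[0,1]^\Delta$ and splits each inner node by fixing one free variable to 0 and to 1. Its *size* is its number of leaves. It is an *MCS tree certifying $L$ with $k$ rounds* if $z^k(K)\ge L$ at every leaf $K$. MPS trees are defined in the same way using $z^k_{\mathcal P}$.

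**Definition 3** (Gap of the Easy Part)**.** Suppose $\hat\Pi_1\neq\emptyset$. Then $\gamma(\mathcal P)$ is the least $\gamma$ such that

$$\min_{U\in\hat\Pi_1}u(U)\le\gamma\,(u\cdot y)$$

for all $u,y\in\mathbb R^\Delta_{\ge0}$ with $y(T)\ge1$ for every $T\in\Theta_{\mathcal P}$. For the null property we write $\gamma(\Omega)$.

Thus $\gamma(\Omega)$ is the integrality gap of the problem of blocking all structures. It does not depend on $w$, $c$, or $r$.

### 2.2 Examples of Binary Interdiction Games

We follow the three games studied in [18].

**Example 1** (Spanning Tree Interdiction)**.** Here $\Omega$ consists of the spanning trees of a connected graph, and its cuts are the disconnecting edge sets. By the theorem of Tutte and Nash-Williams [14, 16], capacities $u$ with minimum cut value $\mu$ admit a fractional packing of spanning trees of value $\mu/2$. Hence $u\cdot y\ge\mu/2$ in Definition 3, and $\gamma(\Omega)\le2$. △

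**Example 2** (Shortest Path Interdiction)**.** Here $\Omega$ consists of the $s$-$t$ paths of a directed network. The max-flow min-cut theorem [7] gives $\gamma(\Omega)=1$. △

**Example 3** (Vertex Cover Interdiction)**.** Here $\Omega$ consists of the vertex covers of a simple graph. Its minimal cuts are the pairs of adjacent vertices. If every such pair has $u$-value at least $\mu$, then $T=\{v\mid u_v\ge\mu/2\}$ is a vertex cover. So $u\cdot y\ge(\mu/2)\,y(T)\ge\mu/2$, and $\gamma(\Omega)\le 2$. △

## 3 An Upper Bound on the Gain

In this section $\mathcal P$ is any bipartition property with $\hat\Pi_1\ne\emptyset$. If the easy part is empty, then $Q_{\mathcal P}=Q$ and there is nothing to bound.

### 3.1 Motivation

Every supervalid inequality becomes valid once a cut of the easy part is added to its support.

**Lemma 1.** *If $S\in\hat\Omega_{\mathcal P}$ and $T\in\Theta_{\mathcal P}$, then every $x\in Q$ satisfies $x(S\setminus T)\ge1-x(T)$. In particular, a point of $Q$ that vanishes on some $T\in\Theta_{\mathcal P}$ belongs to $Q_{\mathcal P}$.*

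*Proof.* The set $S\cup T$ meets every member of $\hat\Pi_0\cup\hat\Pi_1=\mathcal C(\hat\Omega)$. It therefore contains a critical structure, so $x(S\cup T)\ge1$. □

For shortest paths and the null property, this already bounds the gain by 2. Take $x\in Q$. If $x(T)\ge1/2$ for all paths $T$, then $2x$ is a fractional $s$-$t$ cut and $z_1\le 2c\cdot x$. Otherwise, Lemma 1 gives $x(S)\geq 1/2$ for all critical nuclei $S$ at once. Then $2x$, truncated at 1, lies in $Q_{\mathcal P}$. We now sharpen this argument and extend it to branching and cutting planes.

### 3.2 The Gain Theorem

For $T\in\Theta_{\mathcal P}$ and $x\in[0,1]^\Delta$ with $x(T)<1$, define

$$\varphi_T(x)_a=\begin{cases}0,&a\in T,\\ \min\{1,\ x_a/(1-x(T))\},&a\notin T.\end{cases}$$

This map preserves every coordinate that equals 0 or 1. In particular, $x\in K$ implies $\varphi_T(x)\in K$ for every node $K$.

**Lemma 2.** *If $T\in\Theta_{\mathcal P}$, $x\in\mathcal L^k(Q\cap K)$, and $x(T)<1$, then $\varphi_T(x)\in\mathcal L^k(Q_{\mathcal P}\cap K)$.*

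*Proof.* Call a convex set $R\subseteq K$ *upward closed* if it contains every point of $K$ that dominates a point of $R$. By convexity, this is equivalent to $R$ being closed under the maps that set one free coordinate to 1. These maps are affine and preserve the condition $x_a\in\{0,1\}$. Hence $\mathcal L_a(R)$ and $\mathcal L(R)$ are upward closed whenever $R$ is. The set $Q_{\mathcal P}\cap K$ is upward closed, and so are all its iterated closures.

We use induction on $k$. For $k=0$, let $S\in\hat\Omega_{\mathcal P}$. Either $\varphi_T(x)$ equals 1 on an element of $S$, or its sum over $S$ is $x(S\setminus T)/(1-x(T))$. This ratio is at least 1 by Lemma 1.

For $k\ge1$, put $R'=\mathcal L^{k-1}(Q_{\mathcal P}\cap K)$ and fix $a\in\Delta$. Write $x$ as a convex combination $\sum_i\lambda_ix^i$ of points $x^i\in\mathcal L^{k-1}(Q\cap K)$ with $x^i_a\in\{0,1\}$. Let

$$\mu_i=\lambda_i\,(1-x^i(T))^+,\qquad \mu=\sum_i\mu_i\ge1-x(T)>0,\qquad v=\sum_{i:\,\mu_i>0}\frac{\mu_i}{\mu}\,\varphi_T(x^i).$$

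By induction, $v\in\mathcal L_a(R')$. The point $v$ vanishes on $T$. For $b\notin T$, we have $v_b\le1$ and

$$v_b\le\frac1\mu\sum_i\lambda_ix^i_b\le\frac{x_b}{1-x(T)}.$$

Thus $v\le\varphi_T(x)\in K$, and upward closure gives $\varphi_T(x)\in\mathcal L_a(R')$. Since $a$ was arbitrary, $\varphi_T(x)\in\mathcal L(R')$. □

Consider the minimal members of $\hat\Pi_1$ in which every element costs less than $z_1$. Let $d\ge2$ be an integer such that each of them has at most $d$ elements, and define

$$\rho=1+\gamma(\mathcal P)\Big(1-\frac1d\Big)<1+\gamma(\mathcal P). \tag{2}$$

**Lemma 3.** *Let $0<L\le z_1$, and suppose that $x\ge0$ satisfies*

$$\sum_{a\notin T}c_ax_a+L\,x(T)\ge L\qquad\forall T\in\Theta_{\mathcal P}. \tag{3}$$

*Then $L\le\rho\,(c\cdot x)$.*

*Proof.* Let $\xi=c\cdot x$. We may assume $\xi<L$. Condition (3) reads $\sum_{a\in T}(L-c_a)x_a\ge L-\xi$. Put $g(t)=t/(L-t)$ and define

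$$y_a=\frac{(L-c_a)^+\,x_a}{L-\xi},\qquad u_a=\begin{cases}g(c_a),&c_a<L,\\2,&c_a\ge L.\end{cases}$$

Then $y(T)\ge1$ for all $T\in\Theta_{\mathcal P}$, and $u\cdot y\le \xi/(L-\xi)$.

We claim that $u(U)\ge d/(d-1)$ for every minimal $U\in\hat\Pi_1$. This is clear if $U$ has an element of cost at least $L$. Otherwise $|U|\le d$ and $L\le c(U)<dL$. The function $g$ is convex and increasing on $[0,L)$, with $g(0)=0$. Padding with zeros to $d$ terms and applying Jensen's inequality gives

$$u(U)\ge d\,g\big(c(U)/d\big)\ge d\,g(L/d)=\frac d{d-1}.$$

Definition 3 now yields $d/(d-1)\le\gamma(\mathcal P)\,\xi/(L-\xi)$, which rearranges to $L\le\rho\xi$. □

**Theorem 1** (Gain Theorem)**.** *With $\rho$ as in (2), every node $K$ and every $k\ge0$ satisfy*

$$z^k_{\mathcal P}(K)\le\rho\,z^k(K).$$

*Proof.* Let $L=z^k_{\mathcal P}(K)$, so $0<L\le z_1$. Take $x\in\mathcal L^k(Q\cap K)$ and $T\in\Theta_{\mathcal P}$. If $x(T)\ge1$, then (3) holds for $T$. If $x(T)<1$, then Lemma 2 gives

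$$L\le c\cdot\varphi_T(x)\le\frac{\sum_{a\notin T}c_ax_a}{1-x(T)},$$

which is again (3). The result follows from Lemma 3. □

Applying the theorem at each leaf gives the following.

**Corollary 1.** *An MPS tree certifying $L$ with $k$ rounds is also an MCS tree certifying $L/\rho$ with $k$ rounds.*

Other cutting planes obey the same bound if the MCS formulation is allowed one extra round of split cuts. Let $\mathcal H$ be an inclusion-preserving operator on rational polytopes in the cube. Assume that $\mathcal H(R)\subseteq R$ and that $\mathcal H(R)\cap F\subseteq\mathcal H(R\cap F)$ for every face $F$ of the cube. Iterated Chvátal–Gomory and split closures are examples.

**Corollary 2.** *Let $L=\min\{z_1,\min\{c\cdot x\mid x\in\mathcal H(Q_{\mathcal P}\cap K)\}\}$. Then $c\cdot x\ge L/\rho$ on the split closure of $\mathcal H(Q\cap K)$.*

*Proof.* Fix $T\in\Theta_{\mathcal P}$, and consider the disjunction $x(T)\le0$ or $x(T)\ge1$. Inequality (3) holds on the second side. The first side defines a face $F$ of the cube, and Lemma 1 gives

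$$\mathcal H(Q\cap K)\cap F\subseteq\mathcal H(Q\cap K\cap F)\subseteq\mathcal H(Q_{\mathcal P}\cap K).$$

So (3) holds there too and is a split cut. Now apply Lemma 3. □

### 3.3 Examples of the Upper Bound

We now specialize to the null property.

**Example 1** (Spanning Tree Interdiction, Cont.)**.** Since $\gamma(\Omega)\le2$, we have $\rho\le3-2/d<3$. △

**Example 2** (Shortest Path Interdiction, Cont.)**.** Here $\rho=2-1/d<2$. More can be said for two-terminal series-parallel networks. By induction on their construction, every $s$-$t$ path meets every minimal $s$-$t$ cut exactly once. The next result shows that their gain is always 1.

**Proposition 1.** *Suppose that every minimal structure meets every minimal cut of $\Omega$ in exactly one element. Then $z^0_{\mathcal P_\emptyset}(K)=\min\{z_1,z^0(K)\}$ at every node $K$.*

*Proof.* Let $L=z^0_{\mathcal P_\emptyset}(K)$. Since $Q_{\mathcal P_\emptyset}\subseteq Q$, it suffices to show that $c\cdot x\ge L$ for each $x\in Q\cap K$.

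Starting from $x$, repeatedly choose a minimal cut inside the current support, and subtract the largest multiple of its indicator vector that keeps the point nonnegative. This process ends with

$$x=x'+\sum_U\mu_U\mathbb 1_U,$$

where $x'\ge0$ vanishes on some structure. Let $\mu=\sum_U\mu_U$. Every cut costs at least $z_1\ge L$, so $c\cdot x\ge c\cdot x'+\mu L$. We are done if $\mu\ge1$.

Otherwise, set $x''_a=\min\{1,x'_a/(1-\mu)\}$. Each critical minimal structure $T$ has $x'(T)=x(T)-\mu\ge1-\mu$, so $x''\in Q$. Also $x''\in K$, because $x_a=0$ implies $x'_a=0$ and $x_a=1$ implies $x'_a\ge1-\mu$. Since $x''$ vanishes on a structure, Lemma 1 gives $x''\in Q_{\mathcal P_\emptyset}$. Hence $c\cdot x'\ge(1-\mu)L$, and $c\cdot x\ge L$. □ △

**Example 3** (Vertex Cover Interdiction, Cont.)**.** We may take $d=2$, so $\rho\le2$. In this game, a little extra branching recovers the whole gain.

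**Proposition 2.** *In vertex cover interdiction with the null property, suppose an MPS tree of size $\sigma$ certifies $L$ with $k$ rounds. Then an MCS tree of size at most $(n+1)\sigma+n^2$ certifies $L$ with $k$ rounds.*

*Proof.* Note that $L\le z_1$. Call a vertex $v$ *heavy* if $c_v\ge z_1/2$. The heavy vertices form a vertex cover. For heavy $v$, the set $T_v=\{v'\ne v\mid c_{v'}+c_v\ge z_1\}$ contains all neighbors of $v$ and all other heavy vertices. So $T_v$ is also a vertex cover.

Branch on the heavy vertices in turn, always continuing in the 0-child. In each 1-child, say with $x_v=1$, branch in the same way on the free variables of $T_v$. The 1-children of this second stage have bound at least $z_1$, and there are at most $n^2$ of them.

At most $n+1$ nodes remain, and each fixes a whole vertex cover to 0. By Lemma 1, $Q$ and $Q_{\mathcal P_\emptyset}$ agree on such a node. Attach the given tree there, following the consistent child whenever it branches on a variable that is already fixed. Every new leaf lies inside a leaf of the given tree, so its MCS bound is at least $L$. □ △

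## 4 Games That Attain the Bound

### 4.1 A Product Construction

All our tight examples use the null property and come from one construction.

**Definition 4** (Block)**.** Let $d\ge2$ and $m\ge1$ be integers. A *$(d,m,N)$-block* is a structure set $\Omega_0$ with positive weights, together with a set $A$ of $N$ ground elements, such that

1. every structure contains at least $m$ elements of $A$;
2. some minimal structure $S_0$ contains $A$;
3. the smallest cut of $\Omega_0$ inside $A$ has $d$ elements;
4. for some constant $W$, every minimal structure $T$ has weight $W-|T\cap A|$.

The *product game* is played on $d$ disjoint copies of the block. Its structures are the unions of one structure from each copy. The elements in the copies of $A$ are called *cheap* and cost 1, and all other elements cost $d$. We set

$$q=N+(d-1)m,\qquad r=dW-q+1,\qquad \zeta=dN/q.$$

**Theorem 2.** *The product game satisfies $z_{\mathcal P_\emptyset}=z^\star=d$ and $z\le\zeta$. Its gain is therefore at least*

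$$\frac qN=1+\frac{(d-1)m}{N}.$$

*If $q\le3N$ and $0<\varepsilon\le1$, then every MCS tree that certifies a bound greater than $(1+\varepsilon)\zeta$ with at most $\varepsilon d/6$ rounds has size at least $2^{\varepsilon d/6}$.*

*Proof.* A minimal structure is critical exactly when it has at least $q$ cheap elements. Hence every critical structure has at least $q$ cheap elements. Assigning $1/q$ to the $dN$ cheap elements and 0 to the others gives $z\le\zeta$.

A set is a cut of the product exactly when it contains a cut of some copy. Condition 3 then gives $z_1=d$. Let $S_1,\dots,S_d$ be the copies of $S_0$. For any structure $T$, the set $S_i\cup T$ contains $S_i$ and a minimal structure of each other copy. Their union is a minimal structure with at least $q$ cheap elements. So each $S_i$ is a critical nucleus. These $d$ nuclei are disjoint and all costs are at least 1, so $c\cdot x\ge d$ on $Q_{\mathcal P_\emptyset}$. Therefore $d=z_{\mathcal P_\emptyset}\le z^\star\le z_1=d$.

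For the last claim, we combine a counting argument in the style of Jeroslow [13] with a standard rounding argument for lift-and-project closures (see, e.g., [4]). Let $j=\lfloor\varepsilon d/6\rfloor$, and let $k\le j$ be the number of rounds. Since $q\ge N\ge d$, we have $2j\le\varepsilon q/3$ and $q-2j>1$.

Consider a node $K$ that fixes at most $j$ cheap variables and fixes no other variable to 1. Define $x\in K$ by assigning $1/(q-2j)$ to the free cheap variables and 0 to the other free variables. If we round at most $k$ fractional coordinates of $x$ to 0 or 1, every critical structure retains at least $q-2j$ fractional coordinates. The rounded point thus lies in $Q\cap K$.

It follows by induction on $i\le k$ that rounding at most $k-i$ coordinates gives a point of $\mathcal L^i(Q\cap K)$. Indeed, for each $a$, such a point is either integral at $a$ or a convex combination of its two roundings at $a$. In particular, $x\in\mathcal L^k(Q\cap K)$. Using $\zeta\ge d/3$, we obtain

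$$z^k(K)\le j+\frac{dN}{q-2j}\le\frac{\varepsilon\zeta}2+\frac{\zeta}{1-\varepsilon/3}\le(1+\varepsilon)\zeta.$$

So $K$ cannot be a leaf.

Now keep only the 0-child at each branching on a variable that is not cheap. Every remaining root-to-leaf path branches on at least $j+1$ cheap variables. Hence the tree has at least $2^{j+1}\ge2^{\varepsilon d/6}$ leaves. □

The proof also shows that every minimal structure containing $S_i$ is critical, and that $S_i\cup T$ always contains such a structure. In the terminology of [18], $S_i$ is a 0-regenerable 0-nucleus. The gain in these examples is thus already achieved by $d$ sets that the partial verifier of [18] accepts.

### 4.2 Examples of Blocks

**Example 1** (Spanning Tree Interdiction, Cont.)**.** Let $p\ge3$ and let $d$ be even. Replace each edge of a $p$-cycle by $d/2$ parallel edges. The resulting multigraph has $N=pd/2$ edges and edge connectivity $d$. Subdivide each edge into an edge of weight 1 and an edge of weight 2, and let $A$ consist of the edges of weight 1.

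A spanning tree has $p+N-1$ edges, so at least $m=p-1$ of them lie in $A$. Its weight is $2(p+N-1)-|T\cap A|$. The set $A$ is a forest and thus extends to a spanning tree. A subset of $A$ disconnects the graph exactly when the corresponding edges disconnect the multigraph. So this is a $(d,p-1,pd/2)$-block.

Gluing the $d$ copies at one vertex realizes the product game on a planar graph with $pd^2$ edges. Its gain is at least

$$\frac qN=1+2\Big(1-\frac1p\Big)\Big(1-\frac1d\Big).\qquad\triangle$$

**Example 2** (Shortest Path Interdiction, Cont.)**.** Take a directed path $a_1,b_1,a_2,b_2,\dots,a_d,b_d$ with unit lengths. For each $i$, add an arc $(s,a_i)$ of length $3i$ and an arc $(b_i,t)$ of length $3(d+1-i)$. Let $A=\{(a_i,b_i)\mid 1\le i\le d\}$.

An $s$-$t$ path enters at some $a_i$ and leaves at some $b_j$ with $j\ge i$. It uses $\ell=j-i+1\ge1$ arcs of $A$ and has length

$$3i+(2\ell-1)+3(d+1-j)=3d+5-\ell.$$

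The path with $i=1$ and $j=d$ contains $A$. The paths with $i=j$ show that the only cut inside $A$ is $A$ itself. So this is a $(d,1,d)$-block.

Joining the $d$ copies in series gives a planar acyclic network $G_d$ with $d(4d-1)$ arcs. Its gain is at least $2-1/d$. Every minimal cut consisting of cheap arcs has $d$ elements, so Theorem 1 shows that the gain is exactly $2-1/d$. Thus (2) is attained for every $d\ge2$. △

**Example 3** (Vertex Cover Interdiction, Cont.)**.** Let $A$ be a clique on $p\ge2$ vertices of weight 1, and attach a pendant vertex of weight 2 to each of them. The minimal vertex covers are $A$ and the sets obtained by replacing one vertex of $A$ with its pendant neighbor. Each has weight $2p-|T\cap A|$. This is a $(2,p-1,p)$-block, so two disjoint copies have gain at least $2-1/p$. △

**Corollary 3.** *Under the null property, the supremum $\rho^\star$ of the gain is 3 for spanning trees, 2 for shortest paths, and 2 for vertex covers. In the first two games, for every $\delta\in(0,1)$ there are a constant $\alpha>0$ and arbitrarily large planar instances such that*

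- *$z_{\mathcal P_\emptyset}=z^\star$, and*
- *every MCS tree certifying $z^\star/(\rho^\star-\delta)$ with at most $\alpha\sqrt n$ rounds has size at least $2^{\alpha\sqrt n}$.*

*Proof.* The suprema follow from Section 3.3 and the examples above. For the second claim, fix $\varepsilon$ small enough, and in Example 1 also $p$ large enough, that $q/N>(1+\varepsilon)(\rho^\star-\delta)$ for all large $d$. Then $z^\star/(\rho^\star-\delta)>(1+\varepsilon)\zeta$. Both families have $q\le3N$ and $n=O(d^2)$, so Theorem 2 applies. □

## 5 Limits of Efficient Implementations

So far, all supervalid inequalities have been available for free. We now ask what can be guaranteed by a better polynomial-time verifier, or by a better polynomially solvable easy part.

### 5.1 Partial Verifiers

A *partial verifier* receives a game and a set $S$, and accepts only if $S$ is a critical nucleus. The reduction below adapts the encoding of satisfiability by paths that avoid forbidden pairs [8].

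**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. Consider shortest path interdiction with the null property on acyclic networks with polynomially bounded integer lengths.*

1. *The value $z$, which approximates $z_{\mathcal P_\emptyset}$ within a factor of 2, is computable in polynomial time.*
2. *It is NP-hard to distinguish gain at most $1+\varepsilon$ from gain at least $2-\varepsilon$.*
3. *Unless NP = coNP, for every polynomial-time partial verifier there is an instance with gain at least $2-\varepsilon$ on which adding the inequalities of all accepted sets to $Q$ gives a bound of at most $(1+\varepsilon)z$.*

*Proof.* Separation over $Q$ amounts to minimizing $x(T)$ over paths of length less than $r$. Dynamic programming over vertices and lengths does this in polynomial time. Statement 1 follows from the ellipsoid method [11] and Theorem 1.

Let $d=\lceil6/\varepsilon\rceil$, and let $r_0$ be the target of the game on $G_d$. Given a 3-CNF formula with $h$ clauses, build a network $H$ on junctions $s=v_0,v_1,\dots,v_h=t$. For each literal of clause $i$, add a *lane*, which is a new path with $3h+1$ arcs from $v_{i-1}$ to $v_i$. Label the $3h$ inner vertices of each lane by the $3h$ lanes.

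Suppose lanes $P$ and $P'$ carry complementary literals and $P$ belongs to an earlier clause. Then add a *shortcut* from the vertex of $P$ labeled $P'$ to the vertex of $P'$ labeled $P$. The set $\Sigma$ of shortcuts is a matching. An $s$-$t$ path of $H$ without shortcuts has $h(3h+1)$ arcs, and every other $s$-$t$ path of $H$ has fewer.

Place $H$ in parallel with $G_d$. Multiply the lengths in $G_d$ and the target by $h(3h+1)$, and give each arc of $H$ length $r_0$. The critical paths of $G_d$ are unchanged, and a path of $H$ is critical exactly when it uses a shortcut. Give each shortcut cost $d$, and give the lane arcs equal costs that sum to 1.

Let $\bar x$ equal $1/(2d-1)$ on the cheap arcs of $G_d$, 1 on the lane arcs, and 0 elsewhere. Then $\bar x\in Q$. By Example 2 of Section 4.2, the constraints of $G_d$ alone force a cost of at least $d/2$. Hence

$$\frac d2\le z\le c\cdot\bar x=\frac{d^2}{2d-1}+1\le\frac{d+3}2. \tag{4}$$

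Suppose the formula is unsatisfiable. Every shortcut-free path $T$ of $H$ uses two complementary lanes, so $T\cup\Sigma$ contains a critical path. It follows that $S_i\cup\Sigma$ is a critical nucleus for each of the nuclei $S_1,\dots,S_d$ of $G_d$. Summing these $d$ inequalities gives $c\cdot x\ge d$ on $Q_{\mathcal P_\emptyset}$. Also $z_1\ge d$. By (4), the gain is at least $2d/(d+3)\ge2-\varepsilon$.

Suppose instead that the formula is satisfiable. Let $T^\star$ be a shortcut-free path through lanes whose literals are true in a satisfying assignment. We claim that $\bar x(S)\ge1$ for every critical nucleus $S$. This is clear if $S$ contains a lane arc. Otherwise, take a critical path $T'\subseteq S\cup T^\star$.

If $T'$ lay in $H$, it would use a shortcut. Since $\Sigma$ is a matching, the arcs just before and after that shortcut would be lane arcs, and hence arcs of $T^\star$. They would lie on complementary lanes, which is impossible. So $T'$ lies in $G_d$. Then $T'\subseteq S$ and $\bar x(S)\ge1$, as claimed. By (4),

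$$\min\{c\cdot x\mid x\in Q_{\mathcal P_\emptyset}\}\le(1+3/d)\,z\le(1+\varepsilon)z. \tag{5}$$

Since 3-satisfiability is NP-complete [9], this proves statement 2.

Finally, suppose that some polynomial-time verifier has no instance as in statement 3. For an unsatisfiable formula, its accepted sets then raise the linear bound above $(1+\varepsilon)z$. By taking a basic optimal dual solution, we see that at most $n$ of these sets suffice. We can guess them, verify them, and solve the resulting linear program in polynomial time. By (5), no such sets exist for a satisfiable formula. Unsatisfiability is therefore in NP, so NP = coNP. □

### 5.2 Other Bipartitions

Theorem 1 allows a large gain when the easy part itself has a large integrality gap. The next result shows that this cannot repair the worst case, even with exact separation. Its proof uses large numbers and, in the network games, parallel edges.

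**Theorem 4.** *Fix one of the three games. Suppose that a rule assigns a bipartition $\mathcal P$ to every instance, possibly depending on $w$, $c$, and $r$, and that $z_1$ is computable in polynomial time. Unless P = NP, there are instances with $n\to\infty$ such that*

$$z_{\mathcal P}\le\big(1+O(1/n)\big)\,z\qquad\text{and}\qquad z^\star\ge\big(1/8-o(1)\big)\,n\,z_{\mathcal P}.$$

*Proof.* Take an instance of the NP-complete subset sum problem [9], with $\ell\ge2$ *small* items of positive integer sizes $p_i$. Let $p$ be their total size and $b$ the target, with $0<b\le p$. Put $h=\ell^2$, and add $2h$ *large* items of size $p_i=D:=hp$. For each item, create two elements $e_i$ and $f_i$ with

$$w(e_i)=1,\qquad w(f_i)=1+p_i,\qquad c(e_i)=p_i,\qquad c(f_i)=(h+1)D.$$

Let the minimal structures be the sets that contain exactly one element of each pair. These are the paths, or the spanning trees, of a chain of parallel pairs. They are also the minimal vertex covers of a matching. Set $r=\ell+2h+hD+b$.

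A strategy containing no $f_i$ is feasible exactly when it costs at least $hD+b$. Any other strategy costs more than $hD+b$. Since $D>p$, we have $z^\star\ge hD+b$, with equality exactly for yes-instances. If $z_1=z^\star$ held for all yes-instances with large enough $\ell$, then computing $z_1$ would solve subset sum in polynomial time. Unless P = NP, there are therefore yes-instances with arbitrarily large $\ell$ in which every optimal strategy lies in $\hat\Pi_0$.

In such an instance, a subset sum solution together with any $h$ large items gives an optimal strategy. So every $\mathcal P$-structure contains a small $e_i$ or at least $h+1$ large $e_i$. Assign 1 to the small $e_i$, $1/(h+1)$ to the large $e_i$, and 0 to all $f_i$. This point lies in $Q_{\mathcal P}$, so

$$z_{\mathcal P}\le p+\frac{2hD}{h+1}\le2D.$$

Conversely, choose $e_i$ for any $h+1$ large items and $f_i$ for all other items. This structure has weight $\ell+2h+(h-1)D+p<r$. Averaging these constraints shows that every $x\in Q$ satisfies

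$$\frac{h+1}{2h}\sum_{i\text{ large}}x_{e_i}+\sum_ix_{f_i}\ge1.$$

Multiplying by $2hD/(h+1)$ and comparing with the costs gives $z\ge2hD/(h+1)\ge D$. Hence $z_{\mathcal P}/z\le1+1/h$ and $z^\star/z_{\mathcal P}\ge h/2$. The claim follows from $n=4h+2\ell$. □

## 6 Matroid Interdiction Games

Wei and Walteros obtain an efficient partial verifier for greedoids with the strong exchange property, and in particular for matroids. We show that Theorem 1 is asymptotically exact for every matroid class that is closed under three standard operations. For a matroid $M$ of positive rank, let the structures be its bases, and write $\gamma(M)$ for $\gamma(\Omega)$.

**Theorem 5.** *Let $\mathcal M$ be a nonempty class of matroids of positive rank that is closed under isomorphism, direct sums, and series and parallel extensions. Over all games on members of $\mathcal M$, the supremum of the gain of the null property equals $1+\sup_{M\in\mathcal M}\gamma(M)$.*

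*Proof.* Theorem 1 gives the upper bound. For the lower bound, fix $M\in\mathcal M$ and $0<\beta<\gamma(M)$. There are $u,y\ge0$ such that $y(T)\ge1$ for all bases $T$ and the minimum $u$-value $\mu$ of a cut satisfies $\mu>\beta\,(u\cdot y)$. After perturbing and scaling $u$, we may assume that its entries are integers of value at least 2 and that $\mu$ is as large as we wish.

For $t\ge0$, let $X_t=\{a\mid y_a>t\}$, and let $m_t$ be the least value of $|T\cap X_t|$ over all bases $T$. The greedy minimum-weight basis for $y$ attains all these minima at once. Therefore

$$\int_0^\infty m_t\,dt\ge1,\qquad\int_0^\infty u(X_t)\,dt=u\cdot y.$$

So some $X=X_t$ and $m=m_t\ge1$ satisfy $u(X)/m\le u\cdot y<\mu/\beta$. We may discard the loops of $M$ from $X$.

Replace each $a\in X$ by $u_a$ parallel copies. Call the resulting matroid $M'$, and let $A$ be the set of all $N=u(X)$ copies. Then add a new element in series with each member of $A$, obtaining $M''\in\mathcal M$. The bases of $M''$ arise from the bases $B$ of $M'$ as follows: keep $B\setminus A$, take both elements of the series pair of each $e\in A\cap B$, and take exactly one element of every other series pair.

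Thus every basis of $M''$ has at least $m$ elements in $A$, and some basis contains $A$. A subset of $A$ meets all bases of $M''$ exactly when it contains all copies of the elements of some cut of $M$ inside $X$. The smallest such subset has $d\ge\mu$ elements. With weight 1 on $A$ and weight 2 elsewhere, $M''$ is a $(d,m,N)$-block.

Its product game is played on a direct sum of copies of $M''$, which lies in $\mathcal M$. By Theorem 2, the gain is at least

$$1+\frac{(\mu-1)m}{u(X)}>1+\Big(1-\frac1\mu\Big)\beta.$$

Letting $\mu\to\infty$ and then $\beta\to\gamma(M)$ completes the proof. □

For the uniform matroid of rank $p$ on $2p$ elements, the choice $u\equiv1$ and $y\equiv1/p$ gives $\gamma\ge(p+1)/2$. Hence the gain is unbounded over all matroids, in contrast with the three games above.

## 7 Conclusion

The improvement offered by bipartition-induced supervalid inequalities is limited by the integrality gap of the easy part. For the null property, this gives the exact worst-case factors 3, 2, and 2 for spanning trees, shortest paths, and vertex covers. In the first two games, such a factor can still separate a solution at the root from an exponentially large variable-branching tree. Under standard complexity assumptions, efficient verifiers cannot guarantee the gain for shortest paths, and polynomially solvable bipartitions cannot remove the linear worst-case gap.

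Our tree-size lower bounds concern branching on variables and do not cover general disjunctions. The upper bound uses the fact that supersets of feasible strategies are feasible, so side constraints on the leader would need a different argument. We also leave open whether Theorem 1 holds at equal levels of the Sherali–Adams or Lasserre hierarchies.

## References

[1] E. Balas, S. Ceria, and G. Cornuéjols. A lift-and-project cutting plane algorithm for mixed 0–1 programs. *Mathematical Programming*, 58:295–324, 1993.

[2] M. Bodur, A. Del Pia, S. S. Dey, and M. Molinaro. Lower bounds on the lattice-free rank for packing and covering integer programs. arXiv:1710.00031, 2017.

[3] M. Bodur, A. Del Pia, S. S. Dey, M. Molinaro, and S. Pokutta. Aggregation-based cutting-planes for packing and covering integer programs. arXiv:1606.08951, 2016.

[4] W. Cook and S. Dash. On the matrix-cut rank of polyhedra. *Mathematics of Operations Research*, 26(1):19–30, 2001.

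[5] A. L. Croella, F. Furini, S. Martin, M. Schmidt, and J. Thürauf. An effective MILP formulation for the multiple-pairs shortest-path interdiction problem via strengthened penalties. arXiv:2611.41461, 2026.

[6] J. Edmonds and D. R. Fulkerson. Bottleneck extrema. *Journal of Combinatorial Theory*, 8(3):299–306, 1970.

[7] L. R. Ford and D. R. Fulkerson. Maximal flow through a network. *Canadian Journal of Mathematics*, 8:399–404, 1956.

[8] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, SE-2(3):227–231, 1976.

[9] M. R. Garey and D. S. Johnson. *Computers and Intractability*. W. H. Freeman, 1979.

[10] M. X. Goemans. Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming*, 69:335–349, 1995.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

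[12] E. Israeli and R. K. Wood. Shortest-path network interdiction. *Networks*, 40(2):97–111, 2002.

[13] R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 6:105–109, 1974.

[14] C. St. J. A. Nash-Williams. Edge-disjoint spanning trees of finite graphs. *Journal of the London Mathematical Society*, 36:445–450, 1961.

[15] J. C. Smith and Y. Song. A survey of network interdiction models and algorithms. *European Journal of Operational Research*, 283(3):797–811, 2020.

[16] W. T. Tutte. On the problem of decomposing a graph into $n$ connected factors. *Journal of the London Mathematical Society*, 36:221–230, 1961.

[17] N. Wei and J. L. Walteros. Integer programming methods for solving binary interdiction games. *European Journal of Operational Research*, 2022.

[18] N. Wei and J. L. Walteros. On supervalid inequalities for binary interdiction games. Optimization Online, 2023. Statement numbers refer to this version.

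[19] N. Wei, J. L. Walteros, and F. M. Pajouh. Integer programming formulations for minimum spanning tree interdiction. *INFORMS Journal on Computing*, 2021.
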